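# Single Shortcuts and Improved Bounds for β-TSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $\beta$-TSP, the edge lengths satisfy $\ell_{uw}\le\beta(\ell_{uv}+\ell_{vw})$ for all distinct $u,v,w$. This inequality prices one shortcut, and nested shortcuts compound the factor $\beta$. We ask how much is lost if shortcuts are never nested.

We show that every 2-connected graph with nonnegative edge weights has a closed walk, of at most $3/2$ times the weight of the graph, that becomes a tour through single shortcuts alone. The constant $3/2$ is optimal. This is a sharp weighted form of Fleischner's theorem. For $\beta\ge1$ it gives a $3\beta$-approximation, improving the ratio $4\beta$ of Bender and Chekuri. Combined with a second, simple algorithm, it improves the best known ratio for every $\beta>1$. We also use single shortcuts to show that the worst-case ratio of a shortest cycle cover to the subtour LP is exactly $(8+2\beta)/9$ for every $\beta\ge1/2$.

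## 1 Introduction

Most approximation algorithms for the traveling salesman problem (TSP) build a cheap closed walk and then skip repeated visits. In a metric, skipping is free, and Christofides' algorithm achieves ratio $3/2$ [Chr22]. We study instances in which the cost of skipping is controlled by a parameter.

Let $V$ be a set of $n\ge3$ vertices with symmetric, positive edge lengths $\ell$. For $\beta\ge1/2$, we call this a *$\beta$-TSP instance* if
$$
\ell_{uw}\le\beta(\ell_{uv}+\ell_{vw})\qquad\text{for all distinct }u,v,w. \tag{1}
$$
We write $\mathrm{OPT}$ for the length of a shortest tour. The *subtour LP* gives the lower bound
$$
\mathrm{LP}=\min\bigl\{\ell(x):\ 0\le x\le1,\ \ x(\delta(v))=2\ \ (v\in V),\ \ x(\delta(S))\ge2\ \ (\emptyset\ne S\subsetneq V)\bigr\}.
$$

The range $\beta<1$ was introduced by Böckenhauer et al. [BHK+00], whose guarantee was recently improved by Liu, Spalding-Jamieson, and Zheng [LSZ26]. The range $\beta>1$ contains all lengths within a factor $\beta$ of a metric. By convexity, it also contains the power $d^\gamma$ of any metric $d$, for $\gamma>1$ and $\beta=2^{\gamma-1}$. For this range, Andreae and Bandelt [AB95] gave the ratio $(3\beta^2+\beta)/2$, and Andreae [And01] gave $\beta^2+\beta$. The best previous guarantee that we know of is
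$$
\min\left\{\tfrac34(\beta^2+\beta),\ 4\beta\right\}. \tag{2}
$$
The first term is due to Mömke [Möm15]. The second is due to Bender and Chekuri [BC00], who also showed that the ratio must grow linearly in $\beta$ unless $\mathrm P=\mathrm{NP}$.

Powers of $\beta$ arise when consecutive visits are skipped, since (1) must then be applied to its own output. Call a closed walk in a graph a *single-shortcut walk* if we can mark exactly one visit to each vertex of the graph so that no two consecutive visits are unmarked. The marked visits form a tour. For $\beta\ge1$, its length is at most $\beta$ times the length of the walk.

Fleischner's theorem [Fle74] says that every 2-connected graph has a single-shortcut walk. We ask for its exact weighted form: *how heavy must such a walk be, compared with the graph?* If shortcuts may be nested freely, the answer is $4/3$ [MMP90]. For single shortcuts, the analysis of Bender and Chekuri gives an upper bound of $2$.

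### 1.1 Our results

The answer is $3/2$.

**Theorem 1.1.** *Given a 2-connected graph $G$ with nonnegative edge weights $w$, one can find in polynomial time a single-shortcut walk of weight at most $\frac32w(G)$. No smaller constant holds for all such graphs.*

For $\beta\ge1$, our algorithm returns the shorter of two tours. One comes from Theorem 1.1, and the other from a new way to shortcut Mömke's Eulerian graph. The resulting ratio is
$$
\min\left\{\tfrac38(2\beta^2+\beta+1),\ 3\beta\right\}. \tag{3}
$$
This is smaller than (2) for every $\beta>1$. The gain is modest for small $\beta$, and it is one quarter for all $\beta\ge13/3$.

| $\beta$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| previous ratio (2) | 4.5 | 9 | 15 | 20 | 40 |
| new ratio (3) | 4.125 | 8.25 | 12 | 15 | 30 |

The bound $3\beta$ holds relative to the subtour LP.

**Corollary 1.2.** *For $\beta\ge1$, the integrality gap of the subtour LP for $\beta$-TSP lies between $(2\beta+2)/3$ and $3\beta$.*

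We do not improve the approximation ratio for $\beta\le1$. For cycle covers, however, single shortcuts give an exact answer for all $\beta$. A *cycle cover* is a spanning set of vertex-disjoint cycles, each with at least three vertices.

**Theorem 1.3.** *For $\beta\ge1/2$, every $\beta$-TSP instance has a cycle cover of length at most $\frac{8+2\beta}{9}\,\mathrm{LP}$. The factor is optimal for every such $\beta$.*

The case $\beta=1$ is the Boyd–Carr conjecture, proved by Schalekamp, Williamson, and van Zuylen [SWZ14].

## 2 Two Ways to Shortcut

Throughout this section, $\beta\ge1$. If we set $\ell_{vv}=0$, then (1) holds for all triples, distinct or not.

We use two known polynomial-time algorithms. Neither needs a triangle inequality.

- Fleischer, Jain, and Williamson [FJW06] find a 2-connected spanning subgraph whose length is at most twice the optimum of the following LP. Its constraints are $0\le x\le1$, then $x(\delta(S))\ge2$ for $\emptyset\ne S\subsetneq V$, and finally $x(E(S,S'))\ge1$ whenever nonempty sets $S,S'$ partition $V\setminus\{v\}$ for some $v$.
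- Mömke [Möm15, Theorem 3.1] finds a connected spanning Eulerian multigraph of maximum degree at most four and length at most $\frac32\mathrm{OPT}$.

> **Algorithm 1.** *Input:* a $\beta$-TSP instance with $\beta\ge1$.
>
> 1. Compute the 2-connected subgraph of [FJW06]. Apply Theorem 1.1 to it, and let $T_{\rm single}$ be the tour of marked visits.
> 2. Compute the Eulerian multigraph of [Möm15]. Let $T_{\rm pair}$ be the shortest of the four tours in the proof of Lemma 2.3.
> 3. Output the shorter of $T_{\rm single}$ and $T_{\rm pair}$.

**Theorem 2.1.** *For $\beta\ge1$, Algorithm 1 runs in polynomial time and has approximation ratio at most (3). For $\beta>1$, this is strictly less than (2).*

### 2.1 The two tours

**Lemma 2.2.** *We have $\ell(T_{\rm single})\le3\beta\,\mathrm{LP}$.*

*Proof.* Let $x$ be feasible for the subtour LP, and let nonempty sets $S,S'$ partition $V\setminus\{v\}$. Then
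$$
2x(E(S,S'))=x(\delta(S))+x(\delta(S'))-x(\delta(v))\ge2.
$$
So $x$ is feasible for the LP of [FJW06], and the subgraph in Step 1 has length at most $2\,\mathrm{LP}$. The walk has length at most $3\,\mathrm{LP}$. Each tour edge replaces one or two steps of the walk, so (1) gives the claim. ∎

**Lemma 2.3.** *We have $\ell(T_{\rm pair})\le\frac38(2\beta^2+\beta+1)\,\mathrm{OPT}$.*

*Proof.* Take an Euler tour of the multigraph in Step 2. It visits each vertex once or twice. If the number of visits is odd, then some vertex is visited once, and we repeat that visit using a step of length zero. The steps now alternate between two perfect matchings $M_1,M_2$ of the visits.

Fix $M\in\{M_1,M_2\}$. Form a second matching by pairing the two visits to each twice-visited vertex. The union of two matchings is bipartite, so we can 2-color the visits properly. Choose a color, and at each twice-visited vertex skip the visit of that color. The choices of $M$ and of the color give four tours.

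A step in $M$ has at most one skipped end, so each tour edge replaces at most three steps. Suppose it replaces three steps, of lengths $a,b,c$. Averaging the two ways to apply (1) twice bounds its length by
$$
\tfrac{\beta+\beta^2}{2}(a+c)+\beta^2b.
$$
Here the outer steps are in $M$ and the middle step is not. Thus a step in $M$ is always charged at most $(\beta+\beta^2)/2$ times its length. A step outside $M$ with $j$ skipped ends is charged $\beta^j$ times its length.

Each visit is skipped for at most one of the two colors. Over both colors, a step outside $M$ is therefore charged at most $\max\{1+\beta^2,2\beta\}=1+\beta^2$ times its length. Over all four tours, each step is charged at most $(\beta+\beta^2)+(1+\beta^2)$ times its length. The shortest of the four tours has length at most $\frac14(2\beta^2+\beta+1)\cdot\frac32\mathrm{OPT}$. ∎

### 2.2 Comparing the guarantees

*Proof of Theorem 2.1.* All steps take polynomial time. Since $\mathrm{LP}\le\mathrm{OPT}$, Lemmas 2.2 and 2.3 give (3). The two terms of (2) exceed the corresponding terms of (3) by $\frac38(\beta-1)$ and by $\beta$. ∎

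## 3 Single-Shortcut Walks

This section proves Theorem 1.1, apart from one lemma that is proved in Appendix A. Graphs may have parallel edges. We call a loopless graph *2-connected* if it is connected, has at least two vertices, and has no cut vertex or bridge.

Fix a *base* vertex $r$ of a 2-connected graph $G$. A *skeleton* of $(G,r)$ consists of three objects:

- a connected spanning Eulerian multigraph $H$ that uses each edge of $G$ at most twice;
- a set $Y\subseteq V(G)\setminus\{r\}$ of *relays*;
- a rooted forest $F$ on $V(G)\setminus Y$.

They must satisfy the following conditions.

- **(S1)** The relays have degree two in $H$, and no two are adjacent in $H$.
- **(S2)** $H-Y$ is obtained from $F$ by doubling some edges.
- **(S3)** The base is a root and has no doubled edge to a child. Every other root has at most two doubled edges to children, and every non-root has at most one.

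**Lemma 3.1.** *For every 2-connected graph $G$, base $r$, and nonnegative weights $w$, one can find in polynomial time a skeleton with $w(H)\le\frac32w(G)$.*

The short proofs of Fleischner's theorem [Ří91, Geo09, AGRT18] choose a cycle, treat the rest of the graph recursively, and repair parities along the cycle. The repair is then largely forced, and it may double almost all the weight of the cycle. We replace the cycle by a subgraph that admits several repairs, so that no edge is doubled in more than half of them. The right subgraph depends on one parity bit produced by the recursion. We therefore solve part of the graph, read this bit, and only then choose the subgraph.

The next lemma turns a skeleton into a walk. It uses an Euler tour of an auxiliary graph, as in Harary and Nash-Williams [HN65].

**Lemma 3.2.** *Given a skeleton, one can find in polynomial time an Euler tour of $H$ that is a single-shortcut walk.*

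*Proof.* Assign each edge of $H$ to one of its ends, its *owner*. A relay owns both of its edges. One copy of each edge of $F$ is owned by the child, and a second copy is owned by the parent. By (S3), each vertex owns at most two edges.

Build a multigraph $\Gamma$ on $V(G)\setminus Y$, with loops allowed, that has one edge $g_v$ for every $v\in V(G)$. The ends of $g_v$ are the other ends of the edges owned by $v$. If $v$ owns fewer than two edges, each missing end is $v$ itself. A non-relay $v$ that owns $k$ edges has degree $(\deg_Hv-k)+(2-k)$ in $\Gamma$, which is even.

If $z$ is a child of $v$, then $g_z$ joins $v$ to $z$ or to a child of $z$. By induction from the leaves, the vertex set of each rooted subtree of $F$ is connected in $\Gamma$. For a relay $y$, the edge $g_y$ joins the neighbors of $y$. Since $H$ is connected, so is $\Gamma$.

Take an Euler tour of $\Gamma$. Replace the traversal of $g_v$ from $a$ to $b$ by the walk $a,v,b$, omitting any step from $v$ to itself, and mark this visit to $v$. Every edge of $H$ is then traversed once, and every vertex is marked once. At most one unmarked visit lies between consecutive marked visits. ∎

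*Proof of Theorem 1.1.* The upper bound follows from Lemmas 3.1 and 3.2.

For the lower bound, let $m\ge5$ and $k\ge2$. Take disjoint cycles $C_1,\dots,C_m$, each with $2k$ edges of weight one, and choose antipodal vertices $c_i,c_i'$ on $C_i$. Add two vertices $s,t$ and edges $sc_i$ and $c_i't$ of weight zero. This graph is 2-connected and has weight $2km$.

Consider a single-shortcut walk. The marked visits to $s$ and $t$ are incident with at most four steps. So for at least $m-4$ indices $i$, every traversal of $sc_i$ or $c_i't$ has its marked end on $C_i$. Fix such an $i$.

The edges $sc_i$ and $c_i't$ form a cut, so their multiplicities in the walk have the same parity. Suppose both are even. If $sc_i$ is used at all, it is used exactly twice, in the sequence $s,c_i,s$. The same holds for $c_i't$. The walk then never reaches the other vertices of $C_i$, which is impossible.

Both multiplicities are therefore odd. It follows that all edges on one half of $C_i$ have odd multiplicity, and all edges on the other half have even multiplicity. At most one edge of the even half is unused, since the walk visits every vertex. Hence the walk has weight at least $k+2(k-1)$ on $C_i$. Its total weight is at least $(m-4)(3k-2)$, and the ratio to $2km$ tends to $3/2$ as $m,k\to\infty$. ∎

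## 4 The Subtour LP

Both lower bounds in this section use a standard example. Let $W_k$ consist of two triangles joined by three vertex-disjoint paths of $k$ edges each. It has $n=3(k+1)$ vertices. Putting $1/2$ on the triangle edges and $1$ on the path edges gives a feasible point of the subtour LP. So $\mathrm{LP}=n$ whenever the edges of $W_k$ have length one and all other edges have length at least one.

*Proof of Corollary 1.2.* The upper bound is Lemma 2.2. For the lower bound, let $k\ge2$, let $d$ be the shortest-path metric of $W_k$, and put $\ell=d^\gamma$ with $\gamma=\log_2(2\beta)\ge1$. By convexity, $\ell$ satisfies (1), and $\ell_{uv}\ge1+(2\beta-1)(d_{uv}-1)$ for $u\ne v$.

In a spanning closed walk of $W_k$, the multiplicities along each of the three paths have a common parity. At least one path is even, because the cut around a triangle is crossed an even number of times. An odd path contributes at least $k$ steps, and an even path at least $2k-2$. So every tour has $d$-length at least $4k-2$, and
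$$
\mathrm{OPT}\ge n+(2\beta-1)(4k-2-n).
$$
Dividing by $n$ and letting $k\to\infty$ gives $(2\beta+2)/3$. ∎

For cycle covers, we mix an LP solution with its own single shortcuts. The proportion $1/9$ also appears in the "optional vertex" proof of [SWZ14].

*Proof of Theorem 1.3.* Let $x$ be an optimal LP solution. For each $v$, the values $x_{uv}$ lie in $[0,1]$ and sum to two. Hence there is a probability distribution $t_v$ on pairs $uw$ of other vertices in which each $u$ appears with probability $x_{uv}$. Regard $t_v(uw)$ as a mass on the path $u,v,w$. Each edge $e$ lies on paths of total mass $2x_e$. Put
$$
z_{uw}=\sum_vt_v(uw),\qquad y=\tfrac89x+\tfrac19z .
$$
By (1), $\ell(z)\le2\beta\,\ell(x)$, so $\ell(y)\le\frac{8+2\beta}9\mathrm{LP}$. It remains to show that $y$ is a convex combination of cycle covers.

Every vertex has $z$-degree two, and hence $y$-degree two. Also $z_{uw}\le2-x_{uw}$, so $0\le y\le1$. By Edmonds' theorem [Edm65], it suffices to prove
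$$
y(\delta(S)\setminus A)+|A|-y(A)\ge1
\qquad\text{for all }S\subseteq V\text{ and }A\subseteq\delta(S)\text{ with }|A|\text{ odd}. \tag{4}
$$

We may assume that $A$ is a matching. Indeed, three edges of $A$ at one vertex already contribute at least one to the left side. If exactly two meet at $v$, then moving $v$ across the cut and removing them from $A$ does not increase the left side.

Put $p=x(\delta(S)\setminus A)$ and $q=|A|-x(A)\ge0$. Let $\sigma(e)$ be $1$ on $\delta(S)\setminus A$, $-1$ on $A$, and $0$ elsewhere. Every path $u,v,w$ satisfies
$$
\sigma(uw)\ge-\sigma(uv)-\sigma(vw),
$$
because the triangle $uvw$ has zero or two edges in $\delta(S)$, and at most one in $A$. Summing with the masses $t_v$ gives $\sigma(z)\ge-2\sigma(x)$. Since $\sigma(x)=p+q-|A|$, the left side of (4) is
$$
|A|+\sigma(y)\ \ge\ |A|+\tfrac23\sigma(x)\ =\ \tfrac13|A|+\tfrac23(p+q).
$$
This is at least one if $|A|\ge3$. If $|A|=1$, then $x(\delta(S))\ge2$ gives $p\ge1$. Thus (4) holds.

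For tightness, give the edges of $W_2$ length one and all other edges length $2\beta$. This satisfies (1), and $\mathrm{LP}=9$. A cycle cover inside $W_2$ would contain all six path edges together with a perfect matching of each triangle, which is impossible. So every cycle cover has length at least $8+2\beta$. ∎

## A Proof of the Skeleton Lemma

We prove Lemma 3.1 by induction on the number of edges. If an edge can be deleted without destroying 2-connectivity, delete it. If $G$ is a cycle, possibly of length two, take $H=G$, make one vertex other than $r$ a relay, and root the remaining path at $r$.

From now on, $G$ is minimally 2-connected and is not a cycle. In particular, it is simple and has at least three vertices.

**Vertices of degree two.** Our relays come from the following property of minimally 2-connected graphs. It belongs to the structure theory of Dirac [Dir67] and Plummer [Plu68], and we include a proof.

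**Lemma A.1.** *If three internally disjoint paths join two vertices of $G$, then each has an inner vertex of degree two in $G$. Consequently, every cycle of $G$ has at least two vertices of degree two.*

*Proof.* Let $\Theta$ be the union of the paths, and let $Q$ be one of them. For each edge $f$ of $Q$, minimality gives a cut vertex $u$ of $G-f$. Since $G-u$ is connected, $f$ is a bridge of $G-u$. Thus $u$ is not an end of $f$, and it lies on every cycle through $f$. The two cycles of $\Theta$ through $f$ meet exactly in $Q$, so $u$ lies on $Q$.

Choose such a pair $(f,u)$ at minimum distance along $Q$. Let $y$ be the end of $f$ nearer to $u$. It is an inner vertex of $Q$. Let $f'$ be the other edge of $Q$ at $y$.

Suppose $y$ has a third edge. Since $G-y$ is connected, this edge begins a path that first returns to $\Theta$ at a vertex $z\ne y$. In $\Theta-u-f$, every vertex outside the segment $Q[y,u]$ is connected to the other end of $f$. Since $f$ is a bridge of $G-u$, the vertex $z$ must lie on $Q[y,u]$.

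This path and $Q[y,z]$ form a cycle through $f'$. A cut vertex of $G-f'$ lies on this cycle and on $Q$, and hence on $Q[y,z]$. It is therefore closer to $f'$ than $u$ is to $f$, a contradiction. So $y$ has degree two.

For the last statement, add an ear to the given cycle and apply the first statement to the two resulting arcs of the cycle. ∎

**Two legs and a core.** The next choice resembles Seymour's choice of a cycle attached by two edges [Sey81]. Split $r$ into leaves, one for each incident edge. The resulting graph is connected. Let $\mathcal T$ be its block–cut tree. Since $G$ is 2-connected, the leaves of $\mathcal T$ are exactly the edges at $r$.

Choose a node of $\mathcal T$, the *center*, together with two paths from it to distinct leaves whose inner nodes all have degree two. If $\mathcal T$ is a path, take any cut vertex as the center. Otherwise, root $\mathcal T$ at a leaf and take a deepest node of degree at least three.

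The blocks along these two paths, excluding the center, form subgraphs $L$ and $L'$ of $G$, the *legs*. The leg $L$ is a chain of blocks that starts with an edge $e$ at $r$ and ends at a vertex $c$ of the center. It meets the rest of $G$ only in $r$ and $c$. Define $e'$ and $c'$ in the same way for $L'$. The cut vertices along the two chains, including $c$ and $c'$, are the *junctions*.

We also define a *core* $Z$.

- If the center is a vertex, then $c=c'$, and $Z$ is this vertex.
- If the center is a block $B$, then $c\ne c'$ and $B$ has a third cut vertex $c''$. In particular, $B$ is 2-connected. Let $Z$ be a cycle in $B$ formed by two $c$–$c'$ paths $Q_1,Q_2$.

**The recursive calls.** Let $U\ni r$ be a vertex set, and let $D$ be a component of $G-U$. Form $G_D$ by identifying all vertices outside $D$ into a base vertex and deleting loops. Removing the base leaves the connected graph $D$. Every vertex of $D$ lies on a cycle through the base, because it lies on a cycle through $r$ in $G$. Hence $G_D$ is 2-connected.

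To *solve* $D$, take a skeleton of $G_D$ by induction and restore the original ends of its edges. Every vertex of $D$ then has even degree and is connected to $U$. The vertices of $U$ receive no parents and no doubled edges to children. In every call below, $U$ contains both ends of $e$, so $G_D$ has fewer edges than $G$.

First solve all components of $G-V(L\cup L'\cup Z)$. They have neighbors only in $V(Z)\cup\{r\}$. We are in the *even case* or the *odd case* according to the parity of the total degree of $r$ in these solutions.

Now choose a connected subgraph $K$, the *frame*.

- In the even case, $K$ consists of $Z$, every single-edge block of the legs, and one cycle in every other block of the legs, passing through the two junctions of that block. We call the single edges *links*. We call these cycles *beads*, and $Z$ is also a bead if it is a cycle. Thus $K$ is a closed chain of links and beads through $r$.
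- In the odd case, $K$ consists of $Z$, an $r$–$c$ path $P$ in $L$, and a $c'$–$r$ path $P'$ in $L'$.

Then solve the remaining components of $G-V(K)$. These lie inside the legs and are not adjacent to $r$, so the degree of $r$ does not change. Let $H'$ be the union of all the recursive solutions. They use disjoint sets of edges outside $K$, so
$$
w(H')\le\tfrac32\bigl(w(G)-w(K)\bigr). \tag{5}
$$

**Choosing the parities.** Label each edge of $K$ *odd* or *even*. Call a labeling *valid* if adding its odd edges to $H'$ makes all degrees even. A valid labeling exists, since $K$ is connected and contains all odd-degree vertices of $H'$. Flipping the labels along a cycle of $K$ preserves validity. We choose a valid labeling in which
$$
\text{the even edges have total weight at most }\tfrac12w(K). \tag{6}
$$

In the even case, $e$ and $e'$ have the same label. By flipping a cycle through $r$ if necessary, make both odd. Every other link forms a two-edge cut of $G$ with $e$ or $e'$, so every link is odd. Now flip each bead, if necessary, so that its even edges carry at most half its weight. This gives (6).

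In the odd case, $K$ has no bridge, and its cycle space has two or four elements. Flipping a uniformly random element makes each edge even with probability $1/2$. So one of these choices satisfies (6). Here $e$ and $e'$ have different labels. By symmetry, assume that $e$ is odd and $e'$ is even.

**Laying a path.** Let $Q$ be a path in $K$ from $a$ to $b$, or a cycle with $a=b=r$. To *lay* $Q$, take each odd edge once and each even edge twice, and then make one change.

- If $Q$ has an even edge, remove both copies of one such edge. Choose the last edge of $Q$ if it is even, otherwise the first edge if it is even, and otherwise any even edge.
- If all edges of $Q$ are odd, choose an inner vertex of degree two in $G$ and make it a relay. We check below that such a vertex exists whenever it is needed.

The removed edge or the relay divides $Q$ into two subpaths. Add them to the forest, directed away from $a$ and from $b$. The operation has three properties.

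1. Each inner vertex is a relay, or receives a parent and at most one doubled edge to a child. It is connected to $a$ or to $b$.
2. The ends receive no parent, and the last edge gives $b$ no doubled edge to a child.
3. The first edge gives $a$ a doubled edge to a child only if the first and last edges are both even.

**Assembling the skeleton.** We obtain $H$ by adding edges of $K$ to $H'$, with multiplicities that respect the labels. All degrees of $H$ are then even.

We use the following consequence to check connectivity. If $e$ is odd, then every junction $a$ of $L$ is connected to $r$ in $H$. Indeed, restrict $H$ to the blocks of $L$ between $r$ and $a$. There $r$ has degree one, and every vertex other than $r$ and $a$ has even degree. So $r$ and $a$ lie in one component. The same holds for $L'$ if $e'$ is odd.

There are three cases.

*Case 1: $K$ is a cycle.* Lay it from $r$ to $r$, starting with the odd edge $e$. Lemma A.1 provides a vertex of degree two other than $r$. By properties 1–3, every vertex of $K$ is connected to $r$, and (S3) holds on $K$.

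*Case 2: the even case, with at least one bead.* For each bead, with junctions $a$ and $b$, lay one arc from $a$ to $b$ and the other from $b$ to $a$. The rest of $K$ contains a third $a$–$b$ path, so Lemma A.1 applies to both arcs. Take each link once. The links form vertex-disjoint paths. Root the path containing $r$ at $r$, and root every other such path at one end.

A junction receives at most one doubled edge to a child from each bead containing it. It lies on at most two beads. If it has a parent, then it meets a link and lies on at most one bead. The base lies on no bead. Hence (S3) holds on $K$. Since $e$ and $e'$ are odd, all junctions are connected to $r$. By property 1, so are all vertices of $K$.

*Case 3: the odd case, with $Z$ a cycle.* Lay the following three paths:
$$
P\text{ from }r\text{ to }c,\qquad Q_1\text{ from }c\text{ to }c',\qquad Q_2P'\text{ from }c\text{ to }r .
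$$
The third path ends with the even edge $e'$, so it needs no relay. Lemma A.1 applies to $Q_1$, since $K$ consists of three internally disjoint $c$–$c'$ paths.

Lemma A.1 also applies to $P$. The 2-connected block $B$ contains paths from $c$ to $c'$ and from $c$ to $c''$ that share only $c$. Extend the first along $P'$. Extend the second to $r$ through the branch of $\mathcal T$ at $c''$. Together with $P$, these are three internally disjoint $c$–$r$ paths.

The base receives no doubled edge to a child, because $P$ starts with the odd edge $e$. The vertex $c$ is a root and receives at most two, one from each of the last two paths. The vertex $c'$ receives none from $Q_1$ and at most one from $Q_2P'$. With property 1, this gives (S3) on $K$. Since $e$ is odd, $c$ is connected to $r$. All inner vertices of $Q_2P'$, including $c'$, hang from $c$. By property 1, every vertex of $K$ is connected to $r$.

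*Proof of Lemma 3.1.* In each case, every vertex outside $K$ is connected to $K$ by $H'$. Hence $H$ is connected, spanning, and Eulerian.

A new relay has degree two in $G$, with both edges in $K$, so no edge of $H'$ meets it. Each laid path contains at most one relay. Its ends are not relays, since each end is $r$ or has degree at least three. This proves (S1).

The recursive forests attach below vertices of $K$ by undoubled edges, or have their own roots outside $K$. So (S2) and (S3) hold for the combined forest.

Each odd edge of $K$ is used once, and each even edge at most twice. By (5) and (6),
$$
w(H)\le\tfrac32\bigl(w(G)-w(K)\bigr)+\tfrac32w(K)=\tfrac32w(G).
$$
Finally, the recursive calls receive disjoint edge sets that avoid $K$. There are at most $|E(G)|$ calls in total, and each does polynomial work. ∎
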